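\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\cS{\mathcal{S}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\cH{\mathcal{H}}
\newcommand\cG{\mathcal{G}}
\newcommand\cV{\mathcal{V}}
\newcommand\cT{\mathcal{T}}
\newcommand\cM{\mathcal{M}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\epsilon}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\spn}{span}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[Stationary Equilibria of Switching Games]{Stationary Nash Equilibria of Discounted Switching Games in Oligopolistic Emissions Markets}
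\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider Ludkovski's discrete-time emissions game with any finite number of producers and production regimes, untruncated profits, and an infinite discounted horizon. The log-prices of electricity and allowances are nondegenerate Gaussian autoregressions with coefficients in $(0,1)$. The regimes of each producer differ in output and in price impact, and her top regime uses allowances. We prove that every such game has a stationary Markov perfect Nash equilibrium in mixed strategies. No correlation device, auxiliary noise or genericity assumption is needed. The proof shows that almost every stage game has finitely many equilibria, by analytic continuation from high electricity prices. We also obtain stationary correlated equilibria that follow a prescribed selection rule. In the on/off duopoly the rule may maximize any continuous concave criterion. With more players or regimes it may be any semialgebraic rule, for almost every constant perturbation of the payoff table.
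\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is non-zero-sum \emph{switching games} with a continuous state and no terminal date. Our leading example is the cap-and-trade model of Ludkovski \cite{Lud}. Power producers switch their plants on and off in response to the prices of electricity and of $CO_2$ allowances, and their emissions move the allowance price.

The main theorem of \cite{Lud} (Theorem 3.4 in the arXiv version) concerns two producers, two regimes each, truncated profits and a finite horizon. It says that any \emph{correlation law}, that is, any measurable rule for choosing an equilibrium of a one-shot game, generates a Markov correlated equilibrium whose values obey a backward recursion. On a finite horizon, backward induction also handles more players and Nash equilibria \cite{Rieder}. On an infinite horizon the recursion becomes a fixed point equation. Its operator is in general discontinuous, and convexifying it introduces a public lottery.

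Our main result, Theorem \ref{thm:nash}, solves this equation without a lottery. The discounted cap-and-trade game, with $N$ producers, finitely many regimes and untruncated profits, has a stationary Markov perfect \emph{Nash} equilibrium in mixed strategies. We require that both log-prices have autoregressive coefficients in $(0,1)$ and jointly nondegenerate noise, that the regimes of a producer differ in output and in price impact, and that her top regime uses allowances. The discount factor, the fixed and switching costs, and the size of the price impact are arbitrary. Producers may be identical.

We also carry correlation laws over to the infinite horizon, in a wider class of games where only the electricity price need have a Gaussian component (Assumption \ref{ass:gen}). For two players with two regimes each, Theorem \ref{thm:duopoly} gives a stationary correlated equilibrium that maximizes a given continuous concave criterion in every stage game. This covers the utilitarian, egalitarian, preferential and green criteria proposed in \cite{Lud}. For any number of players and regimes, Theorem \ref{thm:law} shows that a given semialgebraic law generates a stationary equilibrium for almost every constant perturbation of the payoff table. We do not treat arbitrary measurable laws.

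Two lines of earlier work are relevant. The first concerns switching games. Li and Ludkovski \cite{LiLud} study stationary two-player games driven by a scalar diffusion, and prove a verification theorem for threshold equilibria. Stagewise selection rules also appear in multi-agent learning \cite{GH}, where iterating them is known to produce cycles \cite{ZGL}.

The second is the theory of discounted games on uncountable state spaces. With bounded payoffs and absolutely continuous transitions, there are stationary $\eps$-equilibria \cite{Nowak}; see \cite{MR} for recent work on Gaussian transitions. Exact stationary equilibria exist if players may condition on a public lottery \cite{NR} or on the preceding period \cite{BD,JN}. Duggan \cite{Duggan} replaces the lottery by a noise component of the state. He and Sun \cite{HS} unify and extend the results of this type through their condition of a decomposable coarser transition kernel. The cap-and-trade model violates that condition (Remark \ref{rem:hs}). Some structure is needed, since Levy and McLennan \cite{LM} give a game with finite action sets, absolutely continuous transitions and no stationary Nash equilibrium.\footnote{The discussion paper \cite{FP} asserts a fixed point theorem under the usual assumptions alone. We cannot reconcile this with \cite{LM} and do not use it.} Page \cite{Page} gives sufficient conditions in terms of continuous approximations of the Nash correspondence. Our fixed point step is similar in spirit, and most of our work goes into deriving its hypothesis from the primitives of the model.

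The argument runs as follows. If almost every stage game has finitely many Nash equilibria, then essential equilibria \cite{WJ} and the selection theorem of Fryszkowski, Bressan and Colombo \cite{Fry,BC} produce a continuous value operator. Generic games do have finitely many equilibria \cite{Harsanyi}, but our stage games contain the unknown continuation values and cannot be assumed generic. We use instead that they are analytic in the log-price of electricity and have explicit asymptotics as that price grows. Spreading a nondegeneracy condition through the analyticity of Gaussian expectations is an idea known from the work of Anderson and Raimondo \cite{AR} on market completeness. In our case the limit is checked by a Bertini-type argument for potential games and by an algebraic independence lemma for the discounted cost of allowances.

Section \ref{sec:model} sets up the game. Section \ref{sec:stationary} develops the fixed point and finiteness arguments and ends with Theorem \ref{thm:nash}. Section \ref{sec:laws} treats prescribed correlation laws and gives examples. Section \ref{sec:conclusion} lists what remains open.

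\section{Competition among Many Producers}\label{sec:model}

\subsection{Prices and Profits}
There are $N\ge2$ producers. At each date $t=0,1,\ldots$ producer $i$ picks a regime $u_i(t)$ from a finite set $A_i$ with at least two elements. Put $A=\prod_iA_i$. Regime $k\in A_i$ yields $\alpha_i(k)$ units of electricity, uses $b_i(k)$ allowances and has price impact $g_i(k)$. With $g(a)=\sum_ig_i(a_i)$, the prices of electricity and allowances follow
\begin{equation}\label{eq:prices}
\begin{aligned}
P_{t+1}&=P_t\exp\bigl(\kappa_P(\bar P-\log P_t)+\sigma_P\eps^P_t\bigr),\\
X_{t+1}&=X_t\exp\bigl(\kappa_X\bigl(f(g(u(t)))-\log X_t\bigr)+\sigma_X\eps^X_t\bigr).
\end{aligned}
\end{equation}
The pairs $(\eps^P_t,\eps^X_t)$ are i.i.d.\ Gaussian vectors with standard marginals and correlation $\rho$. If the previous regime profile was $\zeta\in A$ and the current one is $a\in A$, producer $i$ earns
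\begin{equation}\label{eq:profit}
\alpha_i(a_i)P_t-b_i(a_i)X_t-c_i(\zeta,a).
\end{equation}
The arbitrary real numbers $c_i(\zeta,a)$ include fixed and switching costs. Profits are discounted by a factor $\beta\in(0,1)$. We call \eqref{eq:prices}--\eqref{eq:profit} the \emph{cap-and-trade game}.

\begin{ass}\label{ass:cap}
We have $\kappa_P,\kappa_X\in(0,1)$, $\sigma_P,\sigma_X>0$ and $|\rho|<1$. The real functions $\alpha_i$ and $g_i$ are injective on $A_i$, and $f$ is injective on $g(A)$. Finally $b_i(\bar a_i)\neq0$ for all $i$, where the \emph{top regime} $\bar a_i$ is the maximizer of $\alpha_i$.
\end{ass}

In \cite{Lud}, $N=2$, $A_i=\{0,1\}$, the functions $\alpha_i,b_i,g_i$ are positive multiples of the regime, and $f(x)=\log(\bar X+x)$.

\subsection{A Wider Class of Games}
Most of our arguments use little about the allowance market. We therefore put $Y_t=\log P_t$ and replace $\log X_t$ by a factor $Z_t$ in a standard Borel space $\cZ$:
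\begin{equation}\label{eq:general}
Y_{t+1}=\theta Y_t+\eta(\xi_t)+\sigma\eps_t,\qquad Z_{t+1}=\psi(Z_t,u(t),\xi_t).
\end{equation}
Here $(\xi_t)$ is i.i.d., and $(\eps_t)$ is an independent sequence of i.i.d.\ standard Gaussians. The state is $S_t=(Y_t,Z_t,u(t-1))\in\cS=\R\times\cZ\times A$. At $s=(y,z,\zeta)$ the reward of player $i$ is
\begin{equation}\label{eq:reward}
r_i(s,a)=\alpha_i(a_i)e^y+h_i(z,\zeta,a).
\end{equation}
The functions $\eta,\psi,h_i$ are Borel.

\begin{ass}\label{ass:gen}
\begin{enumerate}
\item[(i)] $\theta\in(0,1)$, $\sigma>0$ and $m\triangleq\E[e^{\eta(\xi_0)+\sigma\eps_0}]<\infty$.
\item[(ii)] Each $\alpha_i$ is injective. Its maximizer is denoted $\bar a_i$.
\item[(iii)] The laws of $\psi(z,a,\xi_0)$, for $z\in\cZ$ and $a\in A$, are absolutely continuous with respect to one probability measure $\nu$.
\item[(iv)] There are $\delta\in(\beta,1)$ and a Borel $w:\cZ\to[1,\infty)$ such that $|h_i(z,\zeta,a)|\le w(z)$ and $\beta\,\E[w(\psi(z,a,\xi_0))]\le\delta w(z)$ for all $i,z,\zeta,a$.
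\end{enumerate}
\end{ass}

Assumption \ref{ass:gen} is in force from now on. To see that it follows from Assumption \ref{ass:cap}, note that for any $k>0$, $\vartheta\in(0,1)$ and $\delta>\beta$, all large $L$ satisfy
\begin{equation}\label{eq:elementary}
\beta(ke^{\vartheta x}+L)\le\delta(e^x+L)\qquad\text{for all }x\in\R.
\end{equation}
Now take $Z=\log X$, $\xi=\eps^X$, $\theta=1-\kappa_P$, $\eta(\xi)=\kappa_P\bar P+\rho\sigma_P\xi$ and $\sigma=\sigma_P\sqrt{1-\rho^2}$. Then (iii) holds with $\nu=\mathcal N(0,1)$, and by \eqref{eq:elementary} (iv) holds with $w$ a multiple of $e^z+L$.

We write
\[
Qv(s,a)=\E\bigl[v\bigl(\theta y+\eta(\xi_0)+\sigma\eps_0,\ \psi(z,a,\xi_0),\ a\bigr)\bigr]
\]
for the transition operator. Let $\mu$ be the product of $\mathcal N(0,1)$, $\nu$ and the uniform law on $A$. It is a nonatomic probability on $\cS$. Conditioning on $\xi_0$ and using (iii) shows that every transition law is absolutely continuous with respect to $\mu$. Hence changing $v$ on a $\mu$-null set does not change $Qv$ at any point. On $\cS$, ``a.e.'' always refers to $\mu$.

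By \eqref{eq:elementary} we can fix $L>0$ such that the weight $W(s)=e^y+L+w(z)$ satisfies
\begin{equation}\label{eq:drift}
\beta QW(s,a)\le\beta(me^{\theta y}+L)+\delta w(z)\le\delta W(s).
\end{equation}
We also fix $C$ with $|r_i|\le(1-\delta)CW$ for all $i$. Under any strategies $\beta^t\E[W(S_t)]\le\delta^tW(S_0)$. Thus the objective $\E\sum_{t\ge0}\beta^tr_i(S_t,u(t))$ of player $i$ is well defined, and at most $CW(S_0)$ in absolute value.

\begin{rem}\label{rem:hs}
Under Assumption \ref{ass:cap}, $Q$ is injective on bounded functions modulo null sets. Indeed, $Qv\equiv0$ says that each $v(\cdot,\cdot,a)$ has zero convolution with a nondegenerate Gaussian density on $\R^2$. In contrast, a decomposable coarser kernel \cite[Definition 1]{HS} has a density $\sum_{j\le J}q_j(s',s,a)\varrho_j(s')$, where the $q_j(\cdot,s,a)$ are measurable for a $\sigma$-field $\mathcal F$ over which the state space has no atom. The convexity theorem of \cite{DE} then gives $v$ with values $\pm1$ and $\E[v\varrho_j|\mathcal F]=0$ for all $j$, so that $Qv\equiv0$. Thus \cite[Theorem 1]{HS} does not apply to \eqref{eq:prices}, even with truncated profits.
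\end{rem}

\subsection{Stationary Equilibria and Correlation Laws}
Let $\cH=(\R^A)^N$ be the space of one-shot games $H=(H_i(a))$. The set $\CE(H)$ of correlated equilibria consists of those $\gamma\in\Delta(A)$ with
\begin{equation}\label{eq:ce}
\sum_{a_{-i}}\gamma(k,a_{-i})\bigl(H_i(k,a_{-i})-H_i(l,a_{-i})\bigr)\ge0\qquad\text{for all $i$ and }k\ne l\text{ in }A_i.
\end{equation}
The set $\NE(H)$ of Nash equilibria consists of the product measures in $\CE(H)$. We write $\gamma\cdot H\in\R^N$ for the vector of expected payoffs. A \emph{correlation law} is a Borel map $\Gamma:\cH\to\Delta(A)$ with $\Gamma(H)\in\CE(H)$. An example is $\Gamma^{\rm lex}(H)$, the lexicographically smallest element of $\NE(H)$, which is a semialgebraic function of $H$.

A \emph{stationary device} is a Borel map $\gamma:\cS\to\Delta(A)$. At each date it makes a fresh draw from $\gamma(S_t)$ and privately recommends the $i$-th coordinate to player $i$. A strategy of a player may be randomized, and may depend measurably on all states and all her recommendations so far.

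\begin{deff}
A stationary device is a \emph{stationary correlated equilibrium} if, from every initial state, obeying is optimal for each player when the others obey. It is a \emph{stationary Markov perfect Nash equilibrium} if in addition $\gamma(s)$ is a product measure for every $s$.
\end{deff}

In the second case the device is superfluous, because each player can draw her own recommendation.

For a Borel $V:\cS\to\R^N$ with $|V_i|\le CW$ a.e., define the \emph{stage game} $H^V(s)\in\cH$ at every $s$ by
\[
H^V_i(s;a)=r_i(s,a)+\beta QV_i(s,a).
\]
By \eqref{eq:drift}, $|H^V_i(s;a)|\le CW(s)$. The stationary form of the recursion in \cite{Lud} is
\begin{equation}\label{eq:dp}
\gamma(s)\in\CE(H^V(s)),\qquad V(s)=\gamma(s)\cdot H^V(s)\qquad\text{for all }s\in\cS.
\end{equation}

\begin{lemm}\label{lem:verify}
If Borel maps $\gamma$ and $V$ solve \eqref{eq:dp} and $|V_i|\le CW$ for all $i$, then $\gamma$ is a stationary correlated equilibrium with values $V$.
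\end{lemm}
\begin{proof}
Let player $i$ use any strategy while the others obey. Given the past, $S_t$ and her recommendation, the others' regimes follow the corresponding conditional law of $\gamma(S_t)$, independently of her own choice. By \eqref{eq:ce} and \eqref{eq:dp},
\[
\E\bigl[r_i(S_t,u(t))+\beta V_i(S_{t+1})\bigr]\le\E[V_i(S_t)],
\]
with equality if she obeys. Multiply by $\beta^t$, sum over $t<T$, and use $\beta^T\E|V_i(S_T)|\le C\delta^TW(S_0)\to0$.
\end{proof}

\section{Stationary Switching Game}\label{sec:stationary}
We solve \eqref{eq:dp} in stages. Section \ref{sec:high} finds an invariant set of value functions whose stage games share the same asymptotics. Section \ref{sec:fixed} gives a fixed point result on that set. Sections \ref{sec:finite} and \ref{sec:impact} verify its hypothesis, and Section \ref{sec:main} combines the pieces.

\subsection{High Electricity Prices}\label{sec:high}
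Suppose $|V_i|\le CW$ a.e.\ for all $i$. By \eqref{eq:drift},
\[
|H^V_i(s;a)-\alpha_i(a_i)e^y|\le w(z)+C\bigl(me^{\theta y}+L+w(z)\bigr).
\]
Since $w\ge1$, on the set $D=\{s:e^y\ge Mw(z)\}$ the right side is at most
\[
\bigl((1+C+CL)M^{-1}+CmM^{\theta-1}\bigr)e^y.
\]
We can therefore fix $M$, independent of $V$, so large that each $\bar a_i$ is strictly dominant in $H^V(s)$ for all $s\in D$. For such $s$, the only element of $\CE(H^V(s))$ is the point mass at $\bar a=(\bar a_1,\ldots,\bar a_N)$.

Let $\bar\E_s$ be the expectation when $S_0=s$ and $u(t)=\bar a$ for all $t\ge0$. Put
\[
\bar V_i(s)=\bar\E_s\sum_{t\ge0}\beta^tr_i(S_t,\bar a),\qquad
U(s)=2C\,\bar\E_s\sum_{t\ge0}\beta^tW(S_t)1_{\{S_t\notin D\}}.
\]
Then $|\bar V_i|\le CW$ and $\bar V_i(s)=H_i^{\bar V}(s;\bar a)$. Also $U$ is finite and $U=2CW1_{D^c}+\beta QU(\cdot,\bar a)$. Identifying functions that agree a.e., define
\[
\cV=\bigl\{V:\cS\to\R^N\text{ Borel}\ :\ |V_i|\le CW\text{ and }|V_i-\bar V_i|\le U\text{ a.e., for all }i\bigr\}.
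\]

\begin{lemm}\label{lem:invariant}
Let $V\in\cV$, and let $\gamma$ be Borel with $\gamma(s)\in\CE(H^V(s))$ a.e. Then $\gamma\cdot H^V\in\cV$.
\end{lemm}
\begin{proof}
Put $V'=\gamma\cdot H^V$. Then $|V'_i|\le CW$, so $|V_i'-\bar V_i|\le2CW\le U$ off $D$. At a.e.\ $s\in D$ the profile $\bar a$ is played, so
$|V'_i-\bar V_i|(s)=\beta|Q(V_i-\bar V_i)(s,\bar a)|\le\beta QU(s,\bar a)=U(s)$.
\end{proof}

Let $\E^a$ be the expectation when $S_0=(y,z,\zeta)$, $u(0)=a$ and $u(t)=\bar a$ for $t\ge1$. By \eqref{eq:general} and \eqref{eq:reward} we have $H^{\bar V}(y,z,\zeta)=\Lambda(y)+G(z,\zeta)$, where
\begin{align}
\Lambda_i(y;a)&=\alpha_i(a_i)e^y+\alpha_i(\bar a_i)\sum_{t\ge1}\beta^t\,\E[e^{Y_t}\mid Y_0=y],\label{eq:Lambda}\\
G_i(z,\zeta;a)&=\E^a\sum_{t\ge0}\beta^th_i\bigl(Z_t,u(t-1),u(t)\bigr).\label{eq:G}
\end{align}
We call $G(z,\zeta)\in\cH$ the \emph{high-price game}. It depends only on the primitives. The second term in \eqref{eq:Lambda} does not depend on $a$.

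\begin{prop}\label{prop:expansion}
For all $V\in\cV$, $z\in\cZ$ and $\zeta\in A$, the map $y\mapsto H^V(y,z,\zeta)$ is real-analytic on $\R$, and
\[
H^V(y,z,\zeta)-\Lambda(y)\longrightarrow G(z,\zeta)\qquad\text{as }y\to+\infty.
\]
\end{prop}
\begin{proof}
With $n_\sigma$ the $\mathcal N(0,\sigma^2)$ density,
\[
QV_i(s,a)=\E\int_\R V_i\bigl(x,\psi(z,a,\xi_0),a\bigr)\,n_\sigma\bigl(x-\theta y-\eta(\xi_0)\bigr)\,dx.
\]
The integrand is entire in $y$. For complex $y$ and real $x$,
\[
|n_\sigma(x-\theta y)|=e^{(\theta\operatorname{Im}y)^2/(2\sigma^2)}\,n_\sigma(x-\theta\operatorname{Re}y).
\]
By \eqref{eq:drift}, the integral of the modulus of the integrand is therefore locally bounded in $y\in\C$. The mean value inequality on discs and Tonelli's theorem give a local integrable majorant. Hence $QV_i$ extends to an entire function of $y$, and so does $H^V$.

Off $D$ we have $W\le(M+L+1)w$. Consequently
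\[
|H^V_i-H^{\bar V}_i|(s;a)\le\beta QU(s,a)\le2C(M+L+1)\sum_{t\ge1}\beta^t\,\E^a\bigl[w(Z_t)1_{\{e^{Y_t}<Mw(Z_t)\}}\bigr].
\]
Use the same shocks for every $y$. Then neither $Z_t$ nor $Y_t-\theta^ty$ depends on $y$. As $\theta>0$, each indicator tends to zero when $y\to+\infty$. Since $\beta^t\E^a[w(Z_t)]\le\delta^tw(z)$, dominated convergence finishes the proof.
\end{proof}

\subsection{Fixed Point Construction}\label{sec:fixed}
Call a Borel set $\cG\subset\cH$ \emph{exhaustive} if, for each $V\in\cV$, we have $H^V(s)\in\cG$ for a.e.\ $s$. The exceptional null set may depend on $V$. We show that a selection rule only has to behave well on an exhaustive set.

A subset of $L^1(\mu;\R^n)$ is \emph{decomposable} if, with $v$ and $v'$, it contains $v1_B+v'1_{B^c}$ for every measurable $B$. We use the following result, together with standard selection and fixed point theorems from \cite[Chapters 17--18]{AB}.

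\begin{lemm}[\cite{Fry}; {\cite[Theorem 3]{BC}}]\label{lem:fbc}
Let $\mu$ be a nonatomic probability. A lower semicontinuous correspondence from a separable metric space to $L^1(\mu;\R^n)$ with nonempty, closed, decomposable values has a continuous selection.
\end{lemm}

\begin{prop}\label{prop:fixed}
Let $\cG$ be exhaustive. For $H\in\cG$ let $K(H)\subset\CE(H)$ be nonempty and closed. Suppose that, relative to $\cG$, either
\begin{enumerate}
\item[(a)] $K$ is lower semicontinuous, or
\item[(b)] $K$ is upper semicontinuous and has convex values.
\end{enumerate}
Let $\Gamma_0$ be any correlation law. Then \eqref{eq:dp} has a Borel solution $(\gamma,V)$, with $V\in\cV$ and $|V_i|\le CW$ everywhere, such that $\gamma(s)\in K(H^V(s))$ outside a null set and $\gamma(s)=\Gamma_0(H^V(s))$ on that set.
\end{prop}
\begin{proof}
Embed $\cV$ in the separable space $L^2(\mu;\R^N)$ by $V\mapsto V/W$, and give it the weak topology. The image contains $\bar V/W$ and is convex, bounded and closed, so $\cV$ is compact and metrizable.

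Let $V^n\to V$ in $\cV$. The functions $V^n/W$ are uniformly bounded, so their integrals against any element of $L^1(\mu)$ converge. By \eqref{eq:drift}, the product of $W$ with any transition density is such an element. Therefore
\begin{equation}\label{eq:pointwise}
H^{V^n}(s)\to H^V(s)\qquad\text{for every }s\in\cS.
\end{equation}

Let $\cT(V)$ be the set of $\gamma\in L^1(\mu;\R^A)$ with $\gamma(s)\in K(H^V(s))$ a.e. Under either hypothesis $s\mapsto K(H^V(s))$ is a measurable correspondence with nonempty compact values, defined on a Borel set of full measure. Thus $\cT(V)$ is nonempty, closed and decomposable. By Lemma \ref{lem:invariant}, $\gamma\cdot H^V\in\cV$ for $\gamma\in\cT(V)$.

In case (a), let $V^n\to V$ and $\gamma\in\cT(V)$. Choose measurably a point $\gamma^n(s)$ of $K(H^{V^n}(s))$ nearest to $\gamma(s)$. For a.e.\ $s$, all the games in \eqref{eq:pointwise} lie in $\cG$, and then $\gamma^n(s)\to\gamma(s)$. Bounded convergence gives $\gamma^n\to\gamma$ in $L^1$. So $\cT$ is lower semicontinuous, and Lemma \ref{lem:fbc} gives a continuous selection $V\mapsto\gamma^V$. By \eqref{eq:pointwise} and the bound $|H^V_i|\le CW$, the map $V\mapsto\gamma^V\cdot H^V$ is continuous from $\cV$ to itself. It has a fixed point by the Schauder--Tychonoff theorem.

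In case (b) we argue as Nowak and Raghavan \cite{NR} do. The correspondence $V\mapsto\{\gamma\cdot H^V:\gamma\in\cT(V)\}$ has nonempty convex values. To see that its graph is closed, let $V^n\to V$, $\gamma^n\in\cT(V^n)$ and $\gamma^n\cdot H^{V^n}\to V'$. Along a subsequence $\gamma^n\to\gamma$ weakly in $L^2$. Since $H^{V^n}/W\to H^V/W$ boundedly and pointwise, $V'=\gamma\cdot H^V$. By upper semicontinuity, the distance from $\gamma^n(s)$ to $K(H^V(s))$ tends to zero a.e. Hence the $L^2$ distance from $\gamma^n$ to the closed convex set $\cT(V)$ tends to zero, and $\gamma\in\cT(V)$. The Kakutani--Fan--Glicksberg theorem gives a fixed point.

In both cases we have Borel maps with $\gamma(s)\in K(H^V(s))$ and $V(s)=\gamma(s)\cdot H^V(s)$ outside a Borel null set. On that set, redefine $\gamma(s)=\Gamma_0(H^V(s))$ and $V(s)=\gamma(s)\cdot H^V(s)$. This changes $H^V$ nowhere, so \eqref{eq:dp} holds at every state.
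\end{proof}

\subsection{Finiteness of Stage Equilibria}\label{sec:finite}
Let $\cG_{\rm fin}$ be the set of games with finitely many Nash equilibria. Since $\NE(H)$ is compact, it is finite exactly when all its points are isolated. So $\cG_{\rm fin}$ is semialgebraic, and in particular Borel. We want to show that it is exhaustive.

For large $y$ the stage game has a unique equilibrium. That fact rests on inequalities, so it cannot be continued analytically in $y$. We therefore drop the inequalities and count all \emph{complex} solutions of the indifference equations.

Fix a support $B=\prod_kB_k$ with $\emptyset\ne B_k\subset A_k$. For $\pi=(\pi_1,\ldots,\pi_N)$ with $\pi_k\in\C^{B_k}$, let $\ell(\pi_k)$ be the sum of the entries of $\pi_k$. For a complex game $H\in(\C^A)^N$, define $H_k[\pi]\in\C^{B_k}$ by
\[
H_k[\pi](a_k)=\sum_{a_{-k}\in B_{-k}}H_k(a)\prod_{l\ne k}\pi_l(a_l).
\]
We regard $\alpha_k$ and the constant function $\one$ as vectors in $\C^{B_k}$. The Nash equilibria with support $B$ belong to the algebraic set
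\[
I_B(H)=\bigl\{\pi:\ \ell(\pi_k)=1\text{ and }H_k[\pi]\in\spn\{\one\}\text{ for all }k\bigr\}.
\]
Note that
\begin{equation}\label{eq:own}
H_k(a)=v(a_k)\text{ for all }a\quad\Longrightarrow\quad H_k[\pi]=v\prod_{l\ne k}\ell(\pi_l).
\end{equation}

\begin{deff}\label{def:degenerate}
A complex game $H$ is \emph{degenerate} if there are a support $B$, nonzero vectors $\pi_k\in\C^{B_k}$ for $k=1,\ldots,N$, and two players $i\ne j$ such that
\begin{equation}\label{eq:degenerate}
\ell(\pi_i)=\ell(\pi_j)=0,\qquad H_i[\pi]\in\spn\{\one,\alpha_i\},\qquad H_k[\pi]\in\spn\{\one\}\quad(k\ne i).
\end{equation}
The set of degenerate games is denoted $\Sigma$.
\end{deff}

For fixed $B,i,j$, the conditions \eqref{eq:degenerate} are polynomial equations in $(H,\pi)$, homogeneous in each $\pi_k$. Projection along a product of projective spaces maps algebraic sets to algebraic sets \cite{Mumford}, so $\Sigma$ is algebraic. It is also a cone. Finally, adding to each $H_k$ a function of $a_k$ alone does not affect membership in $\Sigma$, because the product in \eqref{eq:own} contains $\ell(\pi_i)$ or $\ell(\pi_j)$.

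\begin{prop}\label{prop:finite}
If $G(z,\zeta)\notin\Sigma$ and $V\in\cV$, then $H^V(y,z,\zeta)\in\cG_{\rm fin}$ for all but countably many $y$.
\end{prop}
\begin{proof}
Write $H(y)=H^V(y,z,\zeta)$ and $G=G(z,\zeta)$, and fix $B$. We first show that $I_B(H(y))$ is finite for all large $y$.

Suppose it is infinite along a sequence $y_n\to+\infty$. An infinite complex affine algebraic set is unbounded. For fixed $n$, take a sequence in $I_B(H(y_n))$ along which the norm of some component tends to infinity. Divide each of the $N$ components by its norm and pass to a convergent subsequence. The conditions $H_k(y_n)[\pi]\in\spn\{\one\}$ survive both operations. We obtain unit vectors $\pi^n_1,\ldots,\pi^n_N$ and a player $i$ with
\[
\ell(\pi_i^n)=0,\qquad H_k(y_n)[\pi^n]\in\spn\{\one\}\quad\text{for all }k.
\]
Along a subsequence, $i$ does not depend on $n$ and each $\pi^n_k$ converges to a unit vector $\pi_k$.

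Put $G^n=H(y_n)-\Lambda(y_n)$, so that $G^n\to G$ by Proposition \ref{prop:expansion}. By \eqref{eq:Lambda} and \eqref{eq:own},
\[
G^n_k[\pi^n]\in\spn\{\one\}\quad(k\ne i),\qquad
G_i^n[\pi^n]+\Bigl(e^{y_n}\prod_{l\ne i}\ell(\pi_l^n)\Bigr)\alpha_i\in\spn\{\one\}.
\]
Since $\pi_i\ne0$ and $\ell(\pi_i)=0$, the set $B_i$ has at least two elements, and so $\alpha_i\notin\spn\{\one\}$. As $G_i^n[\pi^n]$ is bounded, the coefficient of $\alpha_i$ is bounded too. Hence $\ell(\pi_j)=0$ for some $j\ne i$. Letting $n\to\infty$ gives \eqref{eq:degenerate} for $G$, a contradiction.

By Chevalley's theorem on fibre dimension, the set of complex games $H$ with $I_B(H)$ infinite is constructible. That is, there are finitely many polynomials such that membership of $H$ depends only on which of them vanish at $H$. Composed with the analytic map $y\mapsto H(y)$, each of them either vanishes identically or has countably many zeros. Outside a countable set of $y$, therefore, $I_B(H(y))$ is either always finite or always infinite. The first part of the proof excludes the second alternative. There are finitely many supports $B$, so the claim follows.
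\end{proof}

\subsection{Nondegeneracy of the Price Impact}\label{sec:impact}
In this subsection Assumption \ref{ass:cap} holds. Put $\lambda=1-\kappa_X\in(0,1)$ and $\bar b_i=b_i(\bar a_i)$. Under $\E^a$,
\[
Z_{t+1}=\lambda^t\bigl(\lambda z+\kappa_Xf(g(a))\bigr)+\Xi_t,\qquad t\ge0,
\]
where the $\Xi_t$ are Gaussian, do not depend on $(z,a)$, and have bounded means and variances. The numbers $d_t=\beta^{t+1}\E[e^{\Xi_t}]$ are positive and summable. With
\begin{equation}\label{eq:F}
F(x)=\sum_{t\ge0}d_te^{\lambda^tx},
\end{equation}
formula \eqref{eq:G} becomes
\begin{equation}\label{eq:Gcap}
G_i(z,\zeta;a)=G_i^0(\zeta;a)-b_i(a_i)e^z-\bar b_iF\bigl(\lambda z+\kappa_Xf(g(a))\bigr).
\end{equation}
Here $G_i^0(\zeta;a)=-c_i(\zeta,a)-\beta c_i(a,\bar a)-\beta^2c_i(\bar a,\bar a)/(1-\beta)$.

The last term of \eqref{eq:Gcap} is a weighted potential game whose potential depends only on total impact. Accordingly, for $\phi\in\C^{g(A)}$ define the game $\Pi^\phi$ by $\Pi^\phi_i(a)=\bar b_i\phi(g(a))$. The next lemma shows that the bad potentials satisfy a nontrivial polynomial equation. The one after it shows that the potentials in \eqref{eq:Gcap} satisfy no such equation identically in $z$.

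\begin{lemm}\label{lem:potential}
For every complex game $G^0$, the set $\{\phi:G^0-\Pi^\phi\in\Sigma\}$ is a proper algebraic subset of $\C^{g(A)}$.
\end{lemm}
\begin{proof}
The set is algebraic because $\Sigma$ is. If it were the whole space, the cone $\Sigma$ would contain $\Pi^\phi-G^0/n=-(G^0-\Pi^{n\phi})/n$ for all $\phi$ and $n$. Being closed, it would contain every $\Pi^\phi$. So it suffices to find one $\phi$ with $\Pi^\phi\notin\Sigma$.

Fix a support $B$ and write $\alpha_k\cdot\pi_k=\sum_{a_k\in B_k}\alpha_k(a_k)\pi_k(a_k)$. For each $k$, let $E_k$ be one of the three subspaces
\[
\C^{B_k},\qquad\{\pi_k:\ell(\pi_k)=0\},\qquad\{\pi_k:\ell(\pi_k)=\alpha_k\cdot\pi_k=0\}.
\]
For $\pi$ in the manifold $\cM=\prod_k(E_k\setminus\{0\})$, put
\[
\Phi(\phi,\pi)=\sum_{a\in B}\phi(g(a))\prod_k\pi_k(a_k).
\]
The linear form $\Phi(\cdot,\pi)$ is nonzero. Indeed, let $a_k^*$ maximize $g_k$ over the regimes at which $\pi_k$ is nonzero. Because each $g_k$ is injective, the coefficient of $\phi(g(a^*))$ is $\prod_k\pi_k(a^*_k)\ne0$.

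Thus $0$ is a regular value of $\Phi:\C^{g(A)}\times\cM\to\C$. By the parametric transversality theorem \cite[Chapter 2]{GP}, $0$ is a regular value of $\Phi(\phi,\cdot):\cM\to\C$ for Lebesgue-almost every $\phi$. Fix a $\phi$ for which this holds for all of the finitely many choices of $B$ and $(E_k)$.

Suppose that $\Pi^\phi$ satisfies \eqref{eq:degenerate} for some $B,\pi,i,j$. The gradient of $\Phi$ in $\pi_k$ is $\Pi^\phi_k[\pi]/\bar b_k$. It therefore equals $p_k\one+q_k\alpha_k$ for scalars $p_k,q_k$, with $q_k=0$ when $k\ne i$. Since $\Phi$ is linear in $\pi_k$,
\[
\Phi(\phi,\pi)=p_k\ell(\pi_k)+q_k\,\alpha_k\cdot\pi_k\qquad\text{for every }k.
\]
Taking $k=j$ gives $\Phi(\phi,\pi)=0$. Hence $p_k\ell(\pi_k)=0$ for $k\ne i$, and $q_i\,\alpha_i\cdot\pi_i=0$.

For $k\ne i$, let $E_k$ be the second subspace if $\ell(\pi_k)=0$; otherwise $p_k=0$, and we take the first. Let $E_i$ be the third subspace if $\alpha_i\cdot\pi_i=0$; otherwise $q_i=0$, and we take the second. In every case $\pi_k\in E_k\setminus\{0\}$, and the derivative of $\Phi$ in $\pi_k$ vanishes on $E_k$. So $\pi$ is a critical point of $\Phi(\phi,\cdot)$ on $\cM$ with value $0$. This contradicts the choice of $\phi$.
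\end{proof}

\begin{lemm}\label{lem:independent}
Let $F$ be given by \eqref{eq:F}, with $\lambda\in(0,1)$ and $(d_t)$ positive and summable. Let $\tau_1,\ldots,\tau_n$ be distinct reals and $R$ a nonzero complex polynomial in $n$ variables. Then the entire function $x\mapsto R(F(x+\tau_1),\ldots,F(x+\tau_n))$ is not identically zero.
\end{lemm}
\begin{proof}
Let $q$ be the degree of $R$; we may assume $q\ge1$. Write $R(v)=\sum_{k=0}^qR_k(v,\ldots,v)$, where $R_k$ is a symmetric $k$-linear form and $R_q\ne0$. Put $v_t=(e^{\lambda^t\tau_1},\ldots,e^{\lambda^t\tau_n})$. The function in question equals
\[
\sum_{k=0}^q\ \sum_{t_1,\ldots,t_k\ge0}d_{t_1}\cdots d_{t_k}\,R_k(v_{t_1},\ldots,v_{t_k})\,e^{(\lambda^{t_1}+\cdots+\lambda^{t_k})x}.
\]
The $v_t$ are bounded, so the coefficients are absolutely summable. This is therefore the Laplace transform of a finite complex measure on $[0,q]$, and it suffices to find a nonzero atom of that measure.

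We choose $t_1<\cdots<t_q$ inductively so that, for $k=0,\ldots,q$:
\begin{enumerate}
\item[(1)] the $(q-k)$-linear form $R_q(v_{t_1},\ldots,v_{t_k},\cdot,\ldots,\cdot)$ is nonzero;
\item[(2)] up to order, $x_k=\lambda^{t_1}+\cdots+\lambda^{t_k}$ has no other representation as a sum of at most $k$ terms from $\{1,\lambda,\lambda^2,\ldots\}$, repetitions being allowed.
\end{enumerate}
Both hold for $k=0$. Suppose they hold for some $k<q$.

The vectors $v$ for which $R_q(v_{t_1},\ldots,v_{t_k},v,\cdot,\ldots,\cdot)=0$ form a proper subspace of $\C^n$. A nontrivial linear combination of the functions $e^{\tau_lx}$ has finitely many zeros in $[0,1]$, so this subspace contains $v_t$ for only finitely many $t$. Thus (1) holds at $k+1$ whenever $t_{k+1}$ is large.

Suppose (2) fails at $k+1$ for infinitely many choices $t_{k+1}=t$. For each of them, write the other representation as
\[
x_k+\lambda^t=p_1(t)+\cdots+p_{k+1}(t),\qquad p_l(t)\in\{0,1,\lambda,\lambda^2,\ldots\}.
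\]
Along a subsequence, each $p_l(t)$ is either constant or strictly decreasing to zero. They are not all constant, because the left side is not. Letting $t\to\infty$, the constant ones, of which there are at most $k$, add up to $x_k$. By (2) they are exactly $\lambda^{t_1},\ldots,\lambda^{t_k}$. The one remaining term is then $\lambda^t$, so the representation was not a different one. Hence (2) also holds whenever $t_{k+1}$ is large, and the induction is complete.

By (2), the atom at $x_q$ has mass $q!\,d_{t_1}\cdots d_{t_q}R_q(v_{t_1},\ldots,v_{t_q})$. This is nonzero by (1).
\end{proof}

\subsection{Existence of Nash Equilibria}\label{sec:main}
We can now prove our main result.

\begin{thm}\label{thm:nash}
Under Assumption \ref{ass:cap}, the cap-and-trade game has a stationary Markov perfect Nash equilibrium $\gamma$, for every $N\ge2$, every $\beta\in(0,1)$ and all costs $c_i(\zeta,a)$. Its values satisfy $|V_i|\le CW$ and, at every state $s$,
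\[
\gamma(s)\in\NE(H^V(s)),\qquad V_i(s)=\sum_{a\in A}\gamma(s)(a)\bigl(r_i(s,a)+\beta QV_i(s,a)\bigr).
\]
The same conclusion holds for any game satisfying Assumption \ref{ass:gen} in which
\begin{equation}\label{eq:condition}
G(z,\zeta)\notin\Sigma\qquad\text{for $\nu$-a.e.\ $z$ and all }\zeta\in A.
\end{equation}
\end{thm}
\begin{proof}
We first check that Assumption \ref{ass:cap} implies \eqref{eq:condition}. Fix $\zeta$ and put $\phi_z(x)=F(\lambda z+\kappa_Xf(x))$ for $x\in g(A)$. The term $b_i(a_i)e^z$ in \eqref{eq:Gcap} depends on the player's own regime only. So $G(z,\zeta)\in\Sigma$ if and only if $G^0(\zeta)-\Pi^{\phi_z}\in\Sigma$. By Lemma \ref{lem:potential}, this implies $R(\phi_z)=0$ for a nonzero polynomial $R$ that does not depend on $z$. The shifts $\kappa_Xf(x)$, $x\in g(A)$, are distinct. By Lemma \ref{lem:independent}, $R(\phi_z)=0$ for only countably many $z$. This proves \eqref{eq:condition}, since $\nu$ is Gaussian.

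Now assume \eqref{eq:condition}. By Proposition \ref{prop:finite} and Fubini's theorem, $\cG_{\rm fin}$ is exhaustive.

The Nash equilibria of $H$ are the fixed points of Nash's self-map of $\prod_i\Delta(A_i)$, which is jointly continuous in the game and the profile. For $H\in\cG_{\rm fin}$, let $K(H)$ be the set of equilibria with nonzero fixed point index; see \cite{McLennan} for the index and its properties. The indices add up to one, so $K(H)$ is a nonempty finite set.

To see that $K$ is lower semicontinuous on $\cG_{\rm fin}$, take $\pi\in K(H)$. Let $O$ be an arbitrarily small relatively open neighbourhood of $\pi$ whose closure contains no other equilibrium of $H$. If $H'$ is close to $H$, no game on the segment from $H$ to $H'$ has an equilibrium on the relative boundary of $O$. By homotopy invariance, the index of $O$ for $H'$ is nonzero. If moreover $H'\in\cG_{\rm fin}$, additivity of the index shows that $K(H')$ meets $O$.

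Apply Proposition \ref{prop:fixed}(a) with $\Gamma_0=\Gamma^{\rm lex}$. It gives a solution of \eqref{eq:dp} with $\gamma(s)\in\NE(H^V(s))$ for every $s$. Lemma \ref{lem:verify} completes the proof.
\end{proof}

\section{Prescribed Correlation Laws}\label{sec:laws}
Theorem \ref{thm:nash} does not let a regulator say which stage equilibrium is to be played. We now give two results that do. Both hold under Assumption \ref{ass:gen}, without condition \eqref{eq:condition}.

\subsection{Optimizing Laws in a Duopoly}
A \emph{criterion} is a continuous function $J:\cH\times\Delta(A)\to\R$ that is concave in its second argument. Examples are the utilitarian criterion $\sum_i\gamma\cdot H_i$, the egalitarian criterion $\min_i\gamma\cdot H_i$, the preferential criterion $\gamma\cdot H_i$, and the green criterion $-\sum_a\gamma(a)\sum_ib_i(a_i)$.

\begin{thm}\label{thm:duopoly}
Let Assumption \ref{ass:gen} hold with $N=2$ and $A_1=A_2=\{0,1\}$. For every criterion $J$ there is a stationary correlated equilibrium $\gamma$, with values $V$ solving \eqref{eq:dp}, such that $\gamma(s)$ maximizes $J(H^V(s),\cdot)$ over $\CE(H^V(s))$ at every state $s$. The game also has a stationary Markov perfect Nash equilibrium.
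\end{thm}
\begin{proof}
Let $\cG$ be the set of games in which all four differences $H_i(1,a_{-i})-H_i(0,a_{-i})$ are nonzero. For $V\in\cV$ and fixed $(z,\zeta)$, Proposition \ref{prop:expansion} shows that each of these differences in $H^V(y,z,\zeta)$ is analytic and unbounded in $y$. It therefore has countably many zeros, and $\cG$ is exhaustive.

The correspondence $\CE$ has a closed graph and nonempty values in the compact set $\Delta(A)$. So it is upper semicontinuous, and it is continuous wherever it is a singleton. We check that it is continuous at every $H\in\cG$, using the familiar classification of $2\times2$ games.

If one player has a strictly dominant regime, the other has a unique best reply to it, and $\CE(H)$ is a singleton. Otherwise we may relabel regimes so that player 1 strictly prefers to match player 2. There are then two cases.

Suppose player 2 also prefers to match. The equal mixture $\gamma^\circ$ of $(0,0)$ and $(1,1)$ satisfies all four inequalities \eqref{eq:ce} strictly. For $\gamma\in\CE(H)$ and $\eps\in(0,1)$, we then have $(1-\eps)\gamma+\eps\gamma^\circ\in\CE(H')$ for all $H'$ near $H$. This gives lower semicontinuity at $H$.

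Suppose player 2 prefers to mismatch. Let $p_l>0$ be the gain of player 1 from matching regime $l$, and $q_k>0$ the gain of player 2 from mismatching regime $k$. In terms of $\tilde\gamma_{kl}=\gamma(k,l)q_kp_l$, the inequalities \eqref{eq:ce} read
\[
\tilde\gamma_{00}\ge\tilde\gamma_{01}\ge\tilde\gamma_{11}\ge\tilde\gamma_{10}\ge\tilde\gamma_{00}.
\]
So $\CE(H)$ is again a singleton.

Let $K(H)$ be the set of maximizers of $J(H,\cdot)$ over $\CE(H)$. It is convex, and $K$ is upper semicontinuous on $\cG$ by Berge's theorem. The measurable maximum theorem gives a Borel selection $\Gamma_0$ of $K$ on all of $\cH$. Proposition \ref{prop:fixed}(b) and Lemma \ref{lem:verify} yield the first claim.

For $H\in\cG$, the best reply to a pure regime is unique, and each player's indifference equation has at most one solution. Thus $\cG\subset\cG_{\rm fin}$, so $\cG_{\rm fin}$ is exhaustive. The last three paragraphs of the proof of Theorem \ref{thm:nash} give the second claim.
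\end{proof}

\subsection{Semialgebraic Laws}
A law is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. By the Tarski--Seidenberg theorem \cite{BCR}, maximizing one of the four criteria above over $\CE(H)$ or over $\NE(H)$, with lexicographic tie-breaking, defines such a law.

\begin{thm}\label{thm:law}
Let Assumption \ref{ass:gen} hold, with any number of players and regimes, and fix a semialgebraic correlation law $\Gamma$. For Lebesgue-almost every $\chi\in\cH$, the game with rewards $r_i(s,a)+\chi_i(a)$ has a stationary correlated equilibrium $\gamma$ whose values $V$ and stage games $H^V$ satisfy
\[
\gamma(s)=\Gamma(H^V(s)),\qquad V(s)=\Gamma(H^V(s))\cdot H^V(s)\qquad\text{for all }s\in\cS.
\]
If $\Gamma$ selects Nash equilibria, then $\gamma$ is a stationary Markov perfect Nash equilibrium.
\end{thm}
\begin{proof}
The perturbed game satisfies Assumption \ref{ass:gen} with $w$ multiplied by a constant. The function $\Lambda$ is unchanged. The high-price game becomes $G(z,\zeta)+\tilde\chi$, where $\tilde\chi_i(a)=\chi_i(a)+\beta\chi_i(\bar a)/(1-\beta)$. The linear map $\chi\mapsto\tilde\chi$ is invertible.

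By cell decomposition \cite{BCR}, there is a nonzero polynomial $R$ on $\cH$ such that $\Gamma$ is continuous on $\cG=\{R\ne0\}$. The polynomials $R_n(\cdot)=R(\Lambda(n)+\cdot)$, $n\ge1$, are nonzero and have the same degree. Let $\|R_n\|$ be the norm of the coefficient vector. Along a subsequence, $R_n/\|R_n\|$ converges to a nonzero polynomial $R_\infty$, uniformly on bounded sets. None of these objects depends on $\chi$.

For each $(z,\zeta)$, the set of $\chi$ with $R_\infty(G(z,\zeta)+\tilde\chi)=0$ is Lebesgue-null. By Fubini's theorem, almost every $\chi$ satisfies
\[
R_\infty(G(z,\zeta)+\tilde\chi)\ne0\qquad\text{for $\nu$-a.e.\ $z$ and all }\zeta.
\]
Fix such a $\chi$ and such a pair $(z,\zeta)$, and let $V$ belong to the set $\cV$ of the perturbed game. By Proposition \ref{prop:expansion}, along the subsequence,
\[
\frac{R(H^V(n,z,\zeta))}{\|R_n\|}=\frac{R_n\bigl(H^V(n,z,\zeta)-\Lambda(n)\bigr)}{\|R_n\|}\longrightarrow R_\infty(G(z,\zeta)+\tilde\chi)\ne0.
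\]
So the analytic function $y\mapsto R(H^V(y,z,\zeta))$ has countably many zeros, and $\cG$ is exhaustive. Apply Proposition \ref{prop:fixed}(a) with $K(H)=\{\Gamma(H)\}$ and $\Gamma_0=\Gamma$, and then Lemma \ref{lem:verify}.
\end{proof}

\subsection{Examples}
The case study in \cite{Lud} has a coal plant and a gas plant, $26$ periods per year, and annualized mean-reversion rates $2$ and $3$. Per period this gives $\kappa_P=2/26$ and $\kappa_X=3/26$. Further, $\rho=0.6$ and $f(g(a))=\log(12+8a_1+4a_2)$. Assumption \ref{ass:cap} holds. For every discount factor, Theorem \ref{thm:duopoly} therefore provides a stationary equilibrium for each of the criteria compared there.

Here \eqref{eq:condition} can also be checked by hand. By Definition \ref{def:degenerate}, a $2\times2$ game is degenerate exactly when $H_i(1,1)-H_i(1,0)-H_i(0,1)+H_i(0,0)=0$ for some $i$. For the game \eqref{eq:Gcap}, with $q_t=\kappa_X\lambda^t\in(0,1)$, this difference is
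\[
-\bar b_i\sum_{t\ge0}d_te^{\lambda^{t+1}z}\bigl(24^{q_t}-20^{q_t}-16^{q_t}+12^{q_t}\bigr).
\]
It is positive for every $z$, by strict concavity of $x\mapsto x^{q_t}$. If we add further plants, including exact copies of these two, or intermediate production levels, Lemmas \ref{lem:potential} and \ref{lem:independent} replace this computation, and Theorem \ref{thm:nash} gives a stationary Nash equilibrium.

\section{Conclusion}\label{sec:conclusion}
Under Assumption \ref{ass:cap}, producers in the discounted cap-and-trade game can be in equilibrium while looking only at current prices and regimes and randomizing independently. The persistence of prices is what puts the model outside the theory of noisy stochastic games. In our proof it serves as a tool: a very high electricity price stays high for a long time, which determines the stage game asymptotically.

\subsection{Open Problems}
Our fixed point argument is not constructive. It does not show that the finite-horizon values of \cite{Lud}, once discounted, converge as the horizon grows. We do not know whether \eqref{eq:condition} can be dropped from the general part of Theorem \ref{thm:nash} beyond the $2\times2$ case. Nor do we know whether the exceptional set in Theorem \ref{thm:law} can be nonempty. Long-run average profits and continuous time are not covered: our bounds use discounting, and our analyticity argument uses a full step of Gaussian noise between consecutive decisions.

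\end{document}
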